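# Uncertainty Reduction in One Dimension: One Doubtful Proposal versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a community that decides on linearly ordered proposals by issue-by-issue majority voting. Each agent benefits from an interval of proposals, but may be uncertain near its endpoints. Alouf-Heffetz et al. (2022) showed that it is NP-hard to guarantee the majority-preferred outcomes by educating agents, by removing agents, or by arranging delegations. We ask how much uncertainty this hardness requires. Suppose that all outcomes must be guaranteed, and that each agent is uncertain about at most one proposal per endpoint. Then education is polynomial-time solvable, removal is polynomial-time equivalent to exact matching in bipartite graphs, and delegation is NP-complete. With two uncertain proposals per endpoint, removal is NP-complete even without a budget. The same step changes how many agents must be kept. Among instances with $m$ proposals in which removal can succeed, the worst-case size of the smallest successful committee jumps from exactly $2\lfloor (m-1)^2/4\rfloor+1$ to $2^{\Theta(m)}$.

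## 1 Introduction

A town is drawing up a list of acceptable speed limits for its main road, and takes a separate vote on each value. Every resident is well served by some range of values, and nobody is badly confused. A resident who is sure that 30 and 35 suit her may hesitate over 40, but she knows that 45 is too fast. Her neighbor hesitates over both 40 and 45. The council would like to appoint a panel of residents that reaches the conclusions of a fully informed town, however the panelists resolve their doubts. Does it matter which of the two neighbors is typical?

Alouf-Heffetz, Bulteau, Elkind, Talmon, and Teh [2022] introduced a model for such situations. In it, a benevolent party may educate agents (EAP), deny some agents access to the vote (DAP), or arrange delegations (CLD). Their results are the same for the three tools. Each problem is NP-complete in the one-dimensional domain, fixed-parameter tractable in the number of agents or of proposals, and polynomial-time solvable when every agent benefits from a suffix of the proposals.

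In this work we classify instances by their *width*: the largest number of proposals that an agent is uncertain about at one end of her interval. Width zero is trivial. It turns out that the three tools behave differently at width one, and that the difference between the two neighbors decides whether the council may need a panel of quadratic or of exponential size.

### 1.1 Our Contribution

Let $m$ be the number of proposals, and let $\lambda$ be the number of proposals whose correct outcome must be guaranteed. The table summarizes our complexity results for the one-dimensional domain. Hardness carries over to larger widths.

| | width one, $\lambda=m$ | width one, any $\lambda$ | width two, $\lambda=m$ |
|---|---|---|---|
| EAP | in P (Prop. 1) | NP-complete (Thm. 3) | NP-complete† |
| DAP | equivalent to Exact Bipartite Matching (Thm. 4) | NP-complete (Thm. 3) | NP-complete, even without a budget (Thm. 2) |
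| CLD | NP-complete (Thm. 1) | NP-complete (Thm. 1) | NP-complete† |

The entries marked † follow from the reductions of Alouf-Heffetz et al. Their reduction for DAP uses agents who are uncertain about every proposal.

We then ask how small a committee that guarantees all correct outcomes can be, provided that one exists. At width one, $2\lfloor (m-1)^2/4\rfloor+1$ members suffice, and this is tight for every $m$, even without uncertainty (Theorem 5). At width two, $\Omega(1.27^m)$ members may be needed, while $O(m^6 2^m)$ suffice at every width (Theorem 6). As a consequence, we determine exactly how many agents must be educated in the worst one-dimensional instance when the others may be removed (Corollary 1).

### 1.2 Related Work

Our model is that of Alouf-Heffetz et al. [2022]. We also borrow their separators, their balancing agents, and their device of pairing a good proposal with a bad one. Without uncertainty, the domain is the candidate interval domain [Elkind and Lackner, 2015], in which making a given candidate the approval winner by deleting voters is easy [Faliszewski et al., 2011].

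Exact matching was introduced by Papadimitriou and Yannakakis [1982], and lies in RP [Mulmuley et al., 1987]. A recent preprint of Du [2026] announces a deterministic polynomial-time algorithm for bipartite graphs; our proofs do not use it. Fitzsimmons and Hemaspaandra [2022] showed that a different voting problem, control by replacing voters under the First-Last rule, is equivalent to exact bipartite matching. The translation of interval constraints into flows goes back to Veinott and Wagner [1962]. The slots in our Theorem 2 resemble hardness constructions for scheduling short tasks [Spieksma and Crama, 1992].

The closest extremal results that we know concern regular multi-hypergraphs with no proper nonempty regular subhypergraph [Alon and Berman, 1986]. On $m$ vertices their largest degree is $m^{(1/2+o(1))m}$ [Alon and Vu, 1997]; there the edges are arbitrary sets. Our upper bound in Theorem 6 combines the standard cone argument behind Gordan's lemma with a determinant estimate for matrices with few blocks of ones (cf. Bruhn and Rautenbach [2018]).

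## 2 Preliminaries

**Voting instances.** An instance has a set $P$ of proposals $p_1\prec\dots\prec p_m$ and a set $N$ of $n$ agents. Agent $i$ benefits from the proposals in $P^+(i)$ and is uncertain about those in $P^?(i)$. She *certainly approves* the proposals in $P^{+!}(i)=P^+(i)\setminus P^?(i)$, and *certainly rejects* those outside $P^+(i)\cup P^?(i)$. She is *certain* if $P^?(i)=\varnothing$, in which case we describe her by $P^+(i)$ alone.

A proposal is *good* if more than $n/2$ agents benefit from it, and *bad* if fewer than $n/2$ do. Let $G$ be the set of good proposals. A *run* is a maximal interval of good proposals.

Either outcome is acceptable for a tied proposal, so we assume that there are no ties. Our constructions have none. Our algorithms and upper bounds use only Observation 1 below and the number of uncertain proposals per agent, so tied proposals can be deleted beforehand.

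**Safe committees.** A committee $C\subseteq N$ *secures* a good (respectively, bad) proposal if more than $|C|/2$ of its members certainly approve (respectively, reject) it. It is *safe* if it secures all proposals. The words good and bad always refer to the original instance.

### Proposal Spaces

All our instances are *one-dimensional*. That is, $P^+(i)$ is an interval $[p_j,p_k]$, and $P^?(i)$ is the union of two intervals, the first of which is empty or meets $\{p_{j-1},p_j\}$, and the second of which is empty or meets $\{p_k,p_{k+1}\}$. An instance has *width $w$* if, for every agent, these two intervals can be chosen to have at most $w$ proposals each. If $P^+(i)=\varnothing$, we require $P^?(i)$ to be a single interval with at most $w$ proposals.

The *ballot* of agent $i$ is the set that she approves when she resolves every doubt in the least helpful way:
$$B(i)=P^{+!}(i)\cup\bigl(P^?(i)\setminus G\bigr).$$
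Given a committee $C$, let $c(p)$ be the number of its members whose ballots contain $p$. Then $C$ secures a good proposal $p$ if and only if $c(p)>|C|/2$, and a bad one if and only if $c(p)<|C|/2$. In particular, if $C$ secures a good $g$ and a bad $b$, then $c(g)>c(b)$.

**Observation 1.** *The good proposals in a ballot are consecutive among the good proposals, and the bad ones are consecutive among the bad proposals. At width one, every ballot is an interval.*

*Proof.* The ballot agrees with the interval $P^{+!}(i)$ on $G$, and with the interval $P^+(i)\cup P^?(i)$ outside $G$. At width one, every uncertain proposal is an endpoint of the latter interval, so $B(i)$ arises from it by deleting at most its two endpoints. ∎

**Example 1.** Let $p_3$ be good, let $p_4$ be bad, and let $P^+(i)=\{p_1,p_2\}$. If $P^?(i)=\{p_3\}$, then $B(i)=\{p_1,p_2\}$. If $P^?(i)=\{p_3,p_4\}$, then $B(i)=\{p_1,p_2,p_4\}$, which has a hole.

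### Algorithmic Challenges

Educating agent $i$ makes $P^?(i)$ empty. Agent $i$ is *willing to delegate* to $j$ if $|P^?(j)|<|P^?(i)|$ and no proposal is certainly approved by one of them and certainly rejected by the other. Each agent delegates to at most one such agent, and adopts the beliefs of the last agent on her delegation path.

> **EAP.** Given an instance and integers $\kappa,\lambda$, can we educate at most $\kappa$ agents so that $N$ secures at least $\lambda$ proposals?
>
> **DAP.** Given an instance and integers $\kappa,\lambda$, does some committee of size at least $n-\kappa$ secure at least $\lambda$ proposals?
>
> **CLD.** Given an instance and an integer $\lambda$, can we arrange delegations so that $N$ secures at least $\lambda$ proposals?
>
> **Exact Bipartite Matching (EBM).** Given a bipartite graph with red and blue edges and an integer $k$, is there a perfect matching with exactly $k$ red edges?

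## 3 Intractability Results

All three voting problems are in NP, so we only prove hardness. We mostly reduce from (3,B2)-SAT, in which every clause has three distinct literals and every literal occurs in exactly two clauses. This problem is NP-complete [Berman et al., 2003]. Each reduction specifies a set $N_0$ of *core agents*, which is then completed by one of two lemmas.

**Lemma 1.** *Suppose that $P^?(i)\subseteq P^+(i)$ for all core agents. For each $p$, let $d(p)$ be a nonnegative integer not exceeding the number of core agents uncertain about $p$. In polynomial time we can add certain agents, each approving one, all, or none of the proposals, so that $n=2H+1$ for some $H$, every proposal is good, and exactly $H+1-d(p)$ agents certainly approve each $p$.*

*Proof.* Add agents approving single proposals until the number of certain approvals of $p$ plus $d(p)$ has the same value $Z$ for all $p$. An agent approving everything raises $2Z-n$ by one, and an agent approving nothing lowers it by one, so we can reach $2Z-n=1$. At least $Z$ agents benefit from each proposal. ∎

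**Lemma 2.** *Let $G\subseteq P$ be a prescribed set with $|G|\ge2$. In polynomial time we can add agents, each uncertain about at most one proposal, so that $G$ is the set of good proposals and the following holds. A set $Q$ containing both good and bad proposals is secured by some committee if and only if some $C\subseteq N_0$ satisfies $c(g)>c(b)$ for all $g\in Q\cap G$ and $b\in Q\setminus G$.*

*Proof.* Let $K=|N_0|+1$. For each $g\in G$, add $K$ agents with $P^+=P^?=\{g\}$. Also add $(|G|-1)K$ certain agents approving $P$. Then $n<2|G|K$. At least $|G|K$ agents benefit from each proposal in $G$, and for each other proposal at least $|G|K$ agents do not. Hence the proposals in $G$ are good and the others are bad.

The new ballots are $\varnothing$ and $P$, so they do not affect the differences $c(g)-c(b)$. This proves the 'only if' direction. Conversely, given $C$, let $h$ be the maximum of $c$ on $Q\setminus G$, so that $0\le h<|C|$. If $|C|\le 2h+1$, add $2h+1-|C|$ empty ballots, and otherwise add $|C|-2h-1$ full ballots. Enough of each are available, and the resulting committee secures $Q$. ∎

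We start with delegation. A chain of two delegations can move an endpoint of an agent's interval by two positions, even though nobody is uncertain about two adjacent proposals.

**Theorem 1.** *CLD is NP-complete at width one, even if $\lambda=m$.*

*Proof.* Consider a formula of (3,B2)-SAT. For each clause $D$, create a block with one proposal $q_D$. For each literal $\ell$, create a block with two proposals $\mathrm{in}_\ell$ and $\mathrm{out}_\ell$. We call these *slots*, and assign one to each occurrence of $\ell$. The blocks of positive literals come first, then those of clauses, and then those of negative literals. In each literal block, $\mathrm{in}_\ell$ is the slot closer to the clauses. Insert two *separator* proposals before every block.

The core agents form teams, and all of them have $P^+=P^{+!}\cup P^?$.

- For a variable $x$, let $J$ be the set of proposals strictly between $\mathrm{in}_x$ and $\mathrm{in}_{\neg x}$. Its team has a *chooser* with $P^{+!}=J$ and $P^?=\{\mathrm{in}_x,\mathrm{in}_{\neg x}\}$. For each $\ell\in\{x,\neg x\}$, it also has a *relay* with $P^{+!}=J\cup\{\mathrm{in}_\ell\}$ and $P^?=\{\mathrm{out}_\ell\}$, and a certain *expert* approving $J\cup\{\mathrm{in}_\ell,\mathrm{out}_\ell\}$.
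- For an occurrence with slot $\sigma$ in a clause $D$, let $J$ be the set of proposals strictly between $\sigma$ and $q_D$. Its team has a *chooser* with $P^{+!}=J$ and $P^?=\{\sigma,q_D\}$, and two certain *experts* approving $J\cup\{\sigma\}$ and $J\cup\{q_D\}$.

Apply Lemma 1 with $d(q_D)=d(\mathrm{in}_\ell)=1$, $d(\mathrm{out}_\ell)=2$, and $d=0$ on separators. The instance has width one.

Nobody is uncertain about a separator. The members of a team approve the same set of separators, and different teams approve different sets. Each such set contains at least two separators, but not all of them. The agents added by Lemma 1 are certain, and approve at most one separator or all of them. Hence delegations occur only within teams.

Within teams, the possible delegations are from a variable chooser to either relay, from a relay to the expert of the same literal, and from an occurrence chooser to either expert. Thus no certain approval is ever lost, and the possible gains are as follows:

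- a relay can gain $\mathrm{out}_\ell$;
- a variable chooser can gain slots of only one literal, and she gains both if her relay also delegates;
- an occurrence chooser can gain her slot or her clause, but not both.

All proposals are secured if and only if each $p$ gains at least $d(p)$ certain approvals.

Given a satisfying assignment, let all relays delegate, and let each variable chooser gain the slots of the true literal. Let each occurrence chooser gain her clause if her literal is true, and her slot otherwise. This meets all demands.

Conversely, suppose that all demands are met. Make a literal true if the variable chooser gains one of its slots, and set the remaining variables arbitrarily. Each clause is gained by some occurrence chooser. She does not gain her slot, so the demand of that slot can only be met if the variable chooser gains it. Hence the clause contains a true literal. ∎

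For removal, the hole in Example 1 lets one agent occupy two slots at once.

**Theorem 2.** *At width two, it is NP-complete to decide whether a safe committee exists, even if no agent is uncertain about more than two proposals. Thus DAP is NP-complete at width two, even if $\lambda=m$ and $\kappa=n$.*

*Proof.* Consider a formula of (3,B2)-SAT. The proposals are
$$b_0\prec g_1\prec b_1\prec\dots\prec g_t\prec b_t,$$
with $G=\{g_1,\dots,g_t\}$. The indices $1,\dots,t$ are allocated in order: one to each variable, then one to each clause, and then two consecutive *slots* to each literal, one for each of its occurrences. Write
$$L_j=c(g_j)-c(b_{j-1}),\qquad R_j=c(g_j)-c(b_j).$$
We list the core agents together with all their nonzero contributions to these differences.

- For a variable with index $u$ and each of its literals, with slots $v$ and $v+1$, there is an agent with $P^+=[g_u,b_v]$ and $P^?=\{g_v,b_v\}$. Her ballot is $[g_u,b_{v-1}]\cup\{b_v\}$. She contributes $1$ to $L_u$, and $-1$ to each of $L_v,L_{v+1},R_v$.
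- For a clause with index $u$ and each occurrence in it, with slot $v$, there is a certain agent $[g_u,b_{v-1}]$. She contributes $1$ to $L_u$ and $-1$ to $L_v$.
- For each slot $v$, there are two certain agents $[g_v,b_t]$, each contributing $1$ to $L_v$.
- For each index $j$, there are two certain agents $[b_0,g_j]$, each contributing $1$ to $R_j$.

An agent *uses* slot $v$ if she contributes $-1$ to $L_v$. Complete the instance by Lemma 2.

A safe committee has $L_j\ge1$ for all $j$. It therefore contains an agent for each variable and each clause, and uses each slot at most once. For each variable, it thus uses both slots of some literal; make that literal false. The agent of each clause must then use a slot of a true literal.

Conversely, given a satisfying assignment, take the agent of each false literal and the agent of one true occurrence in each clause. Now $L_j=1$ at variables and clauses, $L_j\in\{0,-1\}$ at slots, and $R_j\in\{0,-1\}$ everywhere. Agents of the last two kinds bring all these differences to $1$. Then $c$ is constant on the bad proposals and larger by one on the good proposals, so Lemma 2 gives a safe committee. ∎

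When some proposals may be sacrificed, width one is already hard for the other two tools as well.

**Theorem 3.** *If $\lambda$ is part of the input, then EAP and DAP are NP-complete at width one.*

*Proof.* For EAP, we reduce from finding a clique of size $k\ge2$. We may assume that all degrees are at least $k-1$. The proposals are the vertices. Each edge gives an agent who benefits from the closed interval between its endpoints, and is uncertain about exactly these endpoints. Apply Lemma 1 with $d\equiv k-1$, and set $\kappa=\binom k2$ and $\lambda=k$. A vertex is secured if and only if at least $k-1$ of its edges are educated. By counting degrees, a set of at most $\binom k2$ edges gives degree at least $k-1$ to $k$ vertices if and only if it forms a clique on them.

For DAP, we modify the construction of Theorem 2. Give each variable $x$ two consecutive indices $u,u+1$, and insert a bad proposal $b'_x$ followed by a good proposal $g'_x$ between $b_u$ and $g_{u+1}$. Replace the two agents of $x$ by five certain agents:

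- an agent $f_x$ approving $[g_u,b'_x]$;
- for each slot $v$ of the literal $x$, an agent approving $[b'_x,b_{v-1}]$;
- for each slot $v$ of the literal $\neg x$, an agent approving $[g_{u+1},b_{v-1}]$.

Each of the last four agents uses her slot. All core agents are now certain, so Lemma 2 gives an instance of width one. Let $\kappa=n$, and let $\lambda$ be $m$ minus the number of variables.

No ballot starts at $g'_x$, so $c(g'_x)\le c(b'_x)$, and these two proposals cannot both be secured. A solution must therefore secure one of them for each $x$, as well as all other proposals. From $L_u\ge1$ it follows that $f_x$ is chosen. Suppose that $y$ agents of the literal $x$ and $\bar y$ agents of $\neg x$ are chosen. Then
$$c(b'_x)=c(b_u)+y,\qquad c(g'_x)=c(b'_x)-1,\qquad c(g_{u+1})=c(g'_x)+\bar y.$$
If $g'_x$ is secured, then $c(g'_x)>c(b_u)$, so $y=2$. If $b'_x$ is secured, then $c(g_{u+1})>c(b'_x)$, so $\bar y=2$. In either case the agents of $x$ use both slots of some literal, and we obtain a satisfying assignment as before.

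Conversely, given a satisfying assignment, take each $f_x$ and the two agents of each false literal. This gives $L_u=L_{u+1}=1$. Continue as before, so that $c(b_j)=h$ and $c(g_j)=h+1$ for some $h$ and all $j$. For each $x$, either $y=2$ and $c(g'_x)=h+1$, or $y=0$ and $c(b'_x)=h$. By Lemma 2, some committee secures $\lambda$ proposals. ∎

## 4 Width One and Matchings

Two cases remain: education and removal at width one with $\lambda=m$. The first is an ordinary matching problem.

**Proposition 1.** *At width one, EAP with $\lambda=m$ is solvable in polynomial time.*

*Proof.* Let $d(p)\ge0$ be the number of additional certain votes that the correct outcome of $p$ needs. Educating $i$ supplies one exactly when $i$ is uncertain about $p$ and her interest agrees with the majority. She thus helps at most two proposals. Represent each helpful agent by an edge joining the proposals that she helps, using a dummy vertex with $d=0$ if there is only one.

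We need a smallest edge set with degree at least $d(p)$ at every $p$. Its complement is a largest edge set with degree at most $\deg(p)-d(p)$ at every $p$. This is a maximum simple $b$-matching, which can be found in polynomial time [Schrijver, 2003]. ∎

For removal, we associate a network with each instance of width one. Its nodes are $0,\dots,m$, and we think of $p_j$ as lying between nodes $j-1$ and $j$. There are three kinds of arcs.

- An agent with ballot $[p_{a+1},p_b]$ gives an *agent arc* $(a,b)$ of capacity $1$ and cost $1$. An empty ballot gives a loop at $0$ with the same capacity and cost.
- Each $p_j$ gives an uncapacitated *slack arc* of cost $0$. It is $(j,j-1)$ if $p_j$ is good, and $(j-1,j)$ if $p_j$ is bad.
- There is an uncapacitated *return arc* $(m,0)$ of cost $-2$.

The node just before a run is a *source*, with supply $\beta=1$. The node just after a run is a *sink*, with $\beta=-1$. All other nodes have $\beta=0$. A *flow* assigns nonnegative integers to arcs, within the capacities, so that outflow minus inflow equals $\beta$ at every node.

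**Lemma 3.** *A committee $C$ is safe and has size $2h+1$ if and only if it is the set of agents used by a flow of cost $1$ with $h$ units on the return arc. Moreover, a safe committee of even size remains safe when one agent is added or removed.*

*Proof.* Let $s_j$ be the amount on the slack arc of $p_j$. By summing over the nodes $0,\dots,j-1$, we see that flow conservation is equivalent to
$$c(p_j)-s_j=h+1\ \text{ for good }p_j,\qquad c(p_j)+s_j=h\ \text{ for bad }p_j. \tag{1}$$
These equations have a solution with all $s_j\ge0$ exactly when $c\ge h+1$ on good proposals and $c\le h$ on bad ones. The cost is $|C|-2h$, which proves the first claim. The second holds because a strict majority in a committee of even size has margin at least two. ∎

We thus need a flow whose cost is *exactly* one. The next theorem shows that this exactness is inherent in the problem.

**Theorem 4.** *At width one, DAP with $\lambda=m$ is equivalent to EBM under polynomial-time many-one reductions, and hence is in RP. The equivalence holds even if each agent is uncertain about at most one proposal.*

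*Proof.* **From DAP to EBM.** If $N$ is safe, the answer is yes. Otherwise, by Lemma 3, we need a flow of cost $1$ with at least $h_0=\max\{0,\lceil(n-\kappa-1)/2\rceil\}$ units on the return arc. No arc carries more than $n$ units in such a flow. Commit $h_0$ units to the return arc, adjusting the supplies of $0$ and $m$, and replace each uncapacitated arc by $n$ parallel unit arcs. With $E$ the resulting arc set, we now seek a set $Y\subseteq E$ of cost $1+2h_0$ that meets the adjusted supplies $\beta'$.

Build a bipartite multigraph with $E$ on one side and $\beta'(v)+\deg^{\rm in}(v)$ copies of each node $v$ on the other. If one of these numbers is negative, the answer is no. Join each arc to the copies of its tail by edges of weight equal to its cost plus $2$, and to the copies of its head by edges of weight $2$.

Choosing a tail edge means putting the arc in $Y$. The number of arcs assigned to $v$ is then $\deg^{\rm out}_Y(v)+\deg^{\rm in}(v)-\deg^{\rm in}_Y(v)$. Hence a suitable $Y$ exists if and only if there is a perfect matching of weight $1+2h_0+2|E|$.

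All weights lie in $\{0,2,3\}$. Replace each edge of weight $w$ by a path with five edges. Color $w$ of its first, third, and fifth edges red, and color the others blue. A perfect matching uses either all three of these edges or none, so we obtain an equivalent instance of EBM.

**From EBM to DAP.** Let the graph have sides $U$ and $V$. We may assume that $|U|=|V|=\nu\ge1$ and $0\le k\le\nu$. Place the following points on a line, in this order: a point $\alpha$, the vertices of $U$, the red edges, the vertices of $V$, and a point $\omega$. There are $t\ge2\nu+1$ gaps between consecutive points. Put two proposals $g_j,b_j$ in gap $j$, ordered so that $g_1$ is the first proposal overall and $g_t$ is the last.

Write $\langle x,y\rangle$ for an agent who benefits from exactly the proposals between the points $x$ and $y$. We create four groups of agents:

1. *edge agents*, namely $\langle u,v\rangle$ for each blue edge $uv$, and $\langle u,e\rangle,\langle e,v\rangle$ for each red edge $e=uv$, where $u\in U$ and $v\in V$;
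2. for each edge agent $\langle x,y\rangle$, the agents $\langle\alpha,x\rangle$, $\langle y,\omega\rangle$, and $\langle\alpha,\omega\rangle$;
3. for each $x\in U\cup V$, the agents $\langle\alpha,x\rangle$ and $\langle x,\omega\rangle$;
4. for each gap $j$, an agent $f_j$ with $P^+=\{g_j\}$, and in addition $t-1$ agents $\langle\alpha,\omega\rangle$ in total.

The first three groups together are tied on every proposal. The fourth makes each $g_j$ good and each $b_j$ bad, by a margin of one.

Let $Z=\nu+k\le t-1$. The following $2\nu+Z$ agents are *confused*. The agents $\langle\alpha,u\rangle$ with $u\in U$ in group 3, and $Z$ of the agents $\langle\alpha,\omega\rangle$ in group 4, are uncertain about $g_1$ only. The agents $\langle v,\omega\rangle$ with $v\in V$ in group 3 are uncertain about $g_t$ only. Everybody else is certain. Set $\kappa=2(\nu+Z)$.

In a committee, $f_j$ contributes $1$ to $c(g_j)-c(b_j)$, each member uncertain about $g_j$ contributes $-1$, and all others contribute $0$. So if $N\setminus X$ is safe, then $X$ contains every confused agent and no $f_j$. The members of such a set $X$ benefit from both proposals of a gap or from neither. As the original margins are $1$ and $-1$, the committee $N\setminus X$ is then safe if and only if every gap is covered by exactly $|X|/2$ members of $X$.

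Suppose that this holds and that $|X|\le\kappa$. The confused agents alone cover the first gap $\nu+Z$ times, and likewise the last gap. Hence $|X|=\kappa$, and no other member of $X$ starts at $\alpha$ or ends at $\omega$. The remaining $\kappa-2\nu-Z=\nu+k$ members are therefore edge agents.

Since all gaps are covered equally often, as many members of $X$ start as end at each point other than $\alpha$ and $\omega$. Thus exactly one edge agent in $X$ starts at each $u\in U$, exactly one ends at each $v\in V$, and the two agents of a red edge are taken together. They describe a perfect matching. As there are $\nu+k$ of them, it has exactly $k$ red edges.

Conversely, given such a matching, its edge agents and the confused agents form a set $X$ of size $\kappa$ that covers every gap $\nu+Z$ times. ∎

## 5 The Size of Safe Committees

DAP looks for a large safe committee, whereas the council in our opening example wants a small one. At width one we can determine the worst case exactly.

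**Theorem 5.** *At width one, every safe committee contains a safe committee with at most*
$$2\left\lfloor (m-1)^2/4\right\rfloor+1$$
*members. If there are $r$ runs and $1\le r\le(m-1)/2$, the bound improves to $2r(m-1-r)+1$. For every $m$ and every such $r$, these bounds are attained by instances without uncertainty.*

*Proof.* **Upper bound.** Let $r$ be the number of runs. By Lemma 3, we may assume that the committee has odd size, and we take a corresponding flow of cost $1$. Remove unit flows along simple cycles until an acyclic flow $\phi$ remains. It consists of $r$ simple paths, one starting at each source and one ending at each sink. The slack arcs contain no cycle, so every cycle that avoids the return arc has positive cost.

If $r=0$, then some removed cycle has positive cost, and all slack arcs point to the right. If this cycle is a loop, its agent is a safe committee on her own. Otherwise it uses the return arc and has at least three agents with disjoint nonempty ballots. Then $m\ge3$, and any three of them form a safe committee.

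If all proposals are good, then the majorities for $p_1$ and $p_m$ share an agent. Her ballot is $P$, so she is a safe committee on her own.

Assume from now on that there are both good and bad proposals. Using only agents of the committee, we will find a flow of cost $1$ whose amount $h$ on the return arc satisfies
$$h\le\max_{1\le q\le r}q(m-1-q). \tag{2}$$
By Lemma 3, this gives both bounds.

A cycle through the return arc needs an agent arc to cross a good proposal from left to right. Hence every negative cycle has cost exactly $-1$. Only agent arcs leave a source or enter a sink, so each path of $\phi$ begins and ends with an agent arc. It therefore has nonnegative cost, and positive cost if it avoids the return arc. Suppose that $\phi$ uses $A$ agent arcs and has $\rho$ units on the return arc, and let $\pi=A-2\rho\ge0$ be its cost.

*Case 1: $\pi\ge1$.* The total cost is $1$, so at least $\pi-1$ of the removed cycles are negative. Adding $\pi-1$ of them to $\phi$ gives a flow of cost $1$ with
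$$h=\rho+\pi-1=(A+\rho)-2\rho-1.$$
Let $o(v)$ be the outflow of $\phi$ at node $v$, and let $q=\max_v o(v)$, so that $1\le q\le r$.

We claim that $q\le\rho+1$. Given a node $v$, let $W$ be the maximal set of consecutive nodes containing $v$ with no bad proposal between them. It contains at most one source. If $0\in W$, then flow can enter $W$ only by the return arc. Otherwise, flow entering $W$ must cross the bad proposal just before $W$ from left to right, and by (1) exactly $\rho$ units do so. Thus at most $\rho+1$ paths visit $v$, as claimed.

Order the nodes as $v_1,\dots,v_{m+1}$ so that all arcs used by $\phi$ point forward. A path leaving $v_j$ starts among the first $j$ nodes and ends among the last $m+1-j$. Different paths have different starts and different ends, so $o(v_j)\le\min\{j,m+1-j,q\}$. In particular $2q\le m+1$, and
$$A+\rho\le\sum_{j}o(v_j)\le\sum_{j=1}^{m}\min\{j,m+1-j,q\}=q(m+1-q). \tag{3}$$
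It follows that $h\le q(m-1-q)$, unless $q=\rho+1$ and equality holds throughout (3).

Suppose that this exception occurs. Then $\phi$ uses no slack arc. If $\rho=0$, then (3) gives $A=m$, whereas (1) gives $A\le|G|<m$. So $\rho\ge1$. Equality in (3) means that $o(v_j)=q$ for $q\le j\le m+1-q$. Hence the first $q$ nodes in the order are sources and the last $q$ are sinks. Node $m$ is not a source and has $o(m)=\rho<q$, so it is among the last $q$ nodes. Since the return arc is used, node $0$ comes even later, and is therefore a sink. This is impossible, so (2) holds in Case 1.

*Case 2: $\pi=0$.* Now every path uses the return arc, so $\rho=r$. The paths are simple, so none starts at $0$ or ends at $m$. Thus $p_1$ and $p_m$ are bad, $m\ge2r+1$, and every run has at most $m-2r$ proposals.

Some removed cycle $\Gamma$ has cost $\delta\ge1$, and then at least $\delta-1$ removed cycles are negative. Adding $\Gamma$ and $\delta-1$ negative cycles to $\phi$ gives a flow of cost $1$. Let $a\le m$ be the number of agent arcs of $\Gamma$.

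- Suppose that $\Gamma$ avoids the return arc. No other arc crosses a bad proposal from right to left, so $\Gamma$ is a loop or stays within one run. Hence $\delta=a\le m-2r$, and $h=r+a-1\le m-1-r\le r(m-1-r)$.
- Suppose that $\Gamma$ uses the return arc and $a\le m-1$. Then $\delta=a-2$ and $h=r+\delta\le r+m-3$. This suffices, since $r(m-1-r)-(r+m-3)=(r-1)(m-r-3)\ge0$.
- Suppose that $\Gamma$ uses the return arc and $a=m$. Then its ballots are the $m$ singletons, and we use a different flow. The singletons of good proposals alone form a flow of cost $|G|\le m-2=\delta$. Adding $|G|-1$ negative cycles gives cost $1$ and $h=|G|-1<m-2$.

In each subcase (2) holds.

**Lower bound.** For $m\le2$, a single agent attains the bound. Let $1\le r\le(m-1)/2$, and put $h=r(m-1-r)$ and $\ell=m-2r+1$. The proposals are
$$a_1\prec\dots\prec a_\ell\prec b_1\prec g_1\prec b_2\prec\dots\prec g_{r-1}\prec b_r.$$
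All agents are certain:

- for each $k\le\ell$, there are $r$ agents approving $\{a_k\}$;
- for $1\le j<r$, there are $r-j$ agents approving $\{b_j,g_j\}$ and $j$ agents approving $\{g_j,b_{j+1}\}$;
- there are $h-r+1$ agents approving $P$.

The total is $r\ell+r(r-1)+h-r+1=2h+1$. Each $a_k$ and each $g_j$ has $h+1$ approvals, and each $b_j$ has $h$. So there are $r$ runs, and $N$ is safe.

Suppose that a safe committee has $x_j$ agents $\{b_j,g_j\}$ and $y_j$ agents $\{g_j,b_{j+1}\}$, and set $y_0=x_r=0$. Comparing $g_j$ with $b_j$ and with $b_{j+1}$ gives $y_j>y_{j-1}$ and $x_j>x_{j+1}$. Hence all these agents are present. Comparing $a_k$ with $b_1$ then shows that all singleton agents are present. Finally, omitting any agent who approves $P$ would destroy the majority for $a_1$. So $N$ is the only safe committee. The choice $r=\lfloor(m-1)/2\rfloor$ attains the first bound. ∎

Thus one uncertain proposal per endpoint costs nothing in the worst case, compared with full certainty. Two uncertain proposals cost an exponential factor.

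**Theorem 6.** *For every $m\ge3$, there is an instance of width two, with at most two uncertain proposals per agent, in which $N$ is safe but every safe committee has $\Omega(1.27^m)$ members. Conversely, in a one-dimensional instance of any width, every safe committee contains a safe committee with $O(m^6 2^m)$ members.*

*Proof.* **Lower bound.** Let $t=\lfloor(m-1)/2\rfloor$. We use the proposals $b_0\prec g_1\prec b_1\prec\dots\prec g_t\prec b_t$ and the differences $L_j,R_j$ from Theorem 2. If $m$ is even, we duplicate $b_0$. Let
$$x_{-1}=x_0=0,\qquad x_j=x_{j-1}+x_{j-2}+1.$$
Then $x_j=F_{j+2}-1$, where $F_j$ is the $j$th Fibonacci number.

For $j=1,\dots,t$, create $x_j$ agents of *type $j$*, with $P^+=\{g_j,b_j\}$ and $P^?=\{g_{j+1},b_{j+1}\}$; for $j=t$ take $P^?=\varnothing$. Also create $x_{j-1}+1$ certain agents $[b_0,g_j]$.

Compute the ballots with respect to $G=\{g_1,\dots,g_t\}$. An agent of type $j$ contributes $1$ to $L_j$, and $-1$ to those of $L_{j+1},L_{j+2},R_{j+1}$ that exist. So the whole population has $L_j=R_j=1$ for all $j$. Add certain agents approving everything or nothing until $n=2h+1$, $c(g_j)=h+1$, and $c(b_j)=h$ for some $h$ and all $j$. Now a majority certainly approves each $g_j$, and a majority certainly rejects each $b_j$. Hence $G$ is indeed the set of good proposals, and $N$ is safe.

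If a safe committee has $x'_j$ agents of type $j$, with $x'_{-1}=x'_0=0$, then $L_j\ge1$ reads $x'_j\ge x'_{j-1}+x'_{j-2}+1$. Therefore $x'_t\ge F_{t+2}-1=\Omega(1.27^m)$.

**Upper bound.** By Observation 1, there are $T=O(m^4)$ distinct ballots. Let $S$ be the $m\times T$ matrix whose entry is $1$ if the ballot votes for the correct outcome of the proposal, and $-1$ otherwise. A committee with ballot multiplicities $x$ is safe if and only if $Sx>0$ in every coordinate.

Consider the pointed cone $\{y:y\ge0,\ Sy\ge0\}$. An extreme ray with $d+1$ nonzero coordinates is determined on its support by $d\le m$ linearly independent rows of $S$. If $d=0$, it is spanned by a unit vector. Otherwise, by Cramer's rule, it is spanned by a vector whose nonzero entries are, up to sign, $d\times d$ minors of $S$.

To bound such a minor, negate its bad rows, and list its good rows in order followed by its bad rows in order. By Observation 1, each column now changes sign at most four times. Simultaneously replace every row except the first by half of its difference with the preceding row. This divides the determinant by $2^{d-1}$ and leaves an integer matrix. Its first row has entries $\pm1$, and below that row every column has Euclidean norm at most $2$. Expansion along the first row and Hadamard's inequality bound the new determinant by $d\,2^{d-1}$ in absolute value.

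After cancelling the common factor $2^{d-1}$, each extreme ray therefore has an integer generator with coordinate sum at most $(m+1)m2^{m-1}$.

Let $x$ describe a safe committee. By Carathéodory's theorem, $x=\sum_k\mu_ku_k$ for at most $T$ such generators $u_k$, with all $\mu_k>0$. Put
$$x'=x-\sum_k(\lceil\mu_k\rceil-1)u_k.$$
This is an integer vector, and it is a combination of the same generators with coefficients in $(0,1]$. In particular $0\le x'\le x$. Each row of $S$ is nonnegative on all the $u_k$ and positive on at least one, so $Sx'>0$. Thus $x'$ describes a safe subcommittee with at most $T(m+1)m2^{m-1}$ members. ∎

Education brings the exponential bound back down, and also guarantees that a safe committee exists.

**Corollary 1.** *In every one-dimensional instance, we can secure all proposals by educating at most $2\lfloor(m-1)^2/4\rfloor+1$ agents and removing all the others. In the worst case, no smaller number of educated agents suffices, whichever agents are removed.*

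*Proof.* If everybody is educated, then $N$ is safe. Apply Theorem 5 to this instance, and educate only the resulting committee. For tightness, take the extremal instance of Theorem 5 and make every agent uncertain about every proposal. An uneducated member then never helps, so the educated members of a safe committee form a safe committee of the original instance. ∎

## 6 Outlook

We have seen that, when all outcomes must be guaranteed in one dimension, delegation is hard with one doubtful proposal per endpoint, while education and removal are matching problems that become NP-complete with two. The same step separates quadratic from exponential committees. We leave three questions open: (1) the base of the exponential in Theorem 6, which lies between $1.27$ and $2$, and whether it grows with the width; (2) whether exponential committees can be necessary when the good proposals form a single run; and (3) the complexity at width one when education and removal share a single budget.
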